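# Blind separation of arbitrarily correlated wave fields for imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the individual Green's functions of point scatterers hidden behind a strongly scattering random medium. We prove that one generalized eigenvalue problem, formed from the range of the reflection matrix with suitable complex weights on the camera, returns all the Green's functions and the absolute positions of the scatterers. The medium is statistically homogeneous with a finite range of dependence. Subject to this, the fields of different scatterers may be correlated in any way, they may be Gaussian, and their number may be nearly as large as the number of independent cells on the camera. For linear scattering in the speckle regime, the resolution is the diffraction limit times a logarithm, with or without memory effect. No method can improve this resolution by more than the square root of that logarithm over the class of media considered. In the random geometrical optics regime, the method is unaffected by the resonances that trap kurtosis-based algorithms.

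## 1 Introduction

The starting point of this article is the work of Bartels and Pinaud [3], which builds on [4]. There, scatterers behind a random medium are imaged by unmixing the singular vectors of the reflection matrix. This Blind Source Separation problem (BSS) is solved by optimizing the kurtosis. For linear scattering the unmixing is done on the camera side, with the pixels serving as samples, and three obstacles remain.

- In the speckle regime the Green's functions are Gaussian, and linear scattering is not treated.
- In the Random Geometrical Optics (RGO) regime the Green's functions are correlated. The optimality theorem of [3] is local, its criterion fails when a scatterer lies midway between two others, and the algorithm is observed to return mixtures for symmetric objects. Global convergence for correlated sources is left open.
- The image is assembled from correlations between neighboring scatterers, and gives only relative positions. Other matrix methods, such as [2, 13], also need isoplanatic patches.

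We have three objectives.

The first is a global, non-asymptotic separation theorem with no independence assumption between the sources. The sources are plane waves multiplied by jointly stationary random envelopes, and are observed on about $n^2$ independent cells. In these units the diffraction limit is $1/n$. Theorem 2.2 shows that one eigenvalue problem separates and locates all the sources when their mutual distances exceed a multiple of $(\log n)/n$. The number $N$ of sources can be of order $n^2/\log^6 n$.

The second is to establish what cannot be done. The kurtosis has non-separating local minima for four scatterers on a parallelogram, although the criterion of [3] holds exactly (Proposition 2.1). Moreover, no method separates all configurations at distances $o(\sqrt{\log n}/n)$ (Theorem 2.3).

The third is to apply the theorem to both regimes of [3]. In the speckle regime, we obtain linear imaging with resolution $C(\lambda/2\mathrm{NA})\log n$. The constant does not depend on the width of the diffuse halo, and neither a ballistic wave nor a memory effect is needed.

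Separation by second-order statistics goes back to [16, 5], and the coding of two coordinates in one complex eigenvalue is used in [18]. In optics, Judkewitz et al. [12] unmix speckle modes through variances imposed by ultrasound, and Bentz et al. [6] localize emitters well within their diffuse halos. The closest quantitative result we know is due to Bi et al. [7]. They consider $N$ *independent Gaussian* sources whose variance profiles, across a fixed number of environments, are spread over a plane, and show that of order $N\log N$ samples are necessary and sufficient. Their logarithm is sharper than ours, and Theorem 2.3 is the counterpart of their lower bound. Independence does not hold for Green's functions of a common medium, which can be shifted copies of a single random field. Our contribution is to reach a nearly linear number of sources without independence and without Gaussianity.

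The difficulty is that the random part of our eigenvalue problem can exceed the spacing of the eigenvalues by nearly $\sqrt N$ in norm. Perturbation conditions of the type found in [17] still lose a power of $N$ for planar configurations. Non-Hermitian noise with independent entries is known to be more benign [8, 9], but our entries are dependent. We therefore choose complex weights on the camera that make negligible, up to order $\log n$, all moments of the noise that involve no complex conjugate. This is related to Stefanski's removal of bias by imaginary noise [14], and the weights come from the zeros of the truncated exponential series studied by Szegő [15]. We then show that the powers of such a matrix are controlled by a one-sided variance, however its entries are correlated.

The article is organized as follows. Section 2 contains the model, the method and the main results. Section 3 treats imaging in the speckle and RGO regimes. The two theorems are proved in Appendices A and B.

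## 2 Blind source separation

**Notation.** The canonical basis of $\mathbb C^N$ is $(e_j)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for the Frobenius norm. The symbol $\mathbb E$ is the expectation over the medium. For $r=1,2$, we set $\|\xi\|_{\psi_r}=\inf\{t>0:\mathbb E\exp(|\xi/t|^r)\le2\}$. Constants $C,c>0$ are absolute unless stated otherwise. A point $x_j=(x_{j1},x_{j2})\in\mathbb R^2$ is identified with $z_j=x_{j1}+ix_{j2}$. We use the Cauchy–Riemann operator
$$\mathsf D=i\partial_{u_1}-\partial_{u_2},\qquad\text{for which}\qquad \mathsf De^{-iu\cdot x_j}=z_je^{-iu\cdot x_j}.$$

### 2.1 Generalities

Let $n$ be an integer and $N\ge2$. We observe a single realization of
$$y(u)=As(u),\qquad s_j(u)=e^{-iu\cdot x_j}\Psi_j(u),\qquad u\in[-n,n]^2. \tag{1}$$
The invertible $N\times N$ matrix $A$, the points $x_j$, and the law of $\Psi=(\Psi_1,\dots,\Psi_N)$ are unknown. The matrix $A$ may depend on $\Psi$.

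Let $Q=[-1/4,1/4]^2$. For $c\in\mathbb Z^2$, define the cell averages
$$\alpha^c_{jk}=4\int_Qe^{ih\cdot(x_j-x_k)}(\overline{\Psi_j}\,\Psi_k)(c+h)\,dh,\qquad \beta^c_{jk}=4\int_Qe^{ih\cdot(x_j-x_k)}(\overline{\Psi_j}\,\mathsf D\Psi_k)(c+h)\,dh.$$
Our hypotheses are the following.

**(H1)** $\Psi$ is a stationary $\mathbb C^N$-valued field on $\mathbb R^2$ with $C^1$ paths. Its restrictions to two sets at distance at least $1/2$ are independent.

**(H2)** For all $j$, we have $\mathbb E|\Psi_j|^2=1$, $\ \mathbb E\{\overline{\Psi_j}\,\mathsf D\Psi_j\}=0$ and $\mathbb E|\mathsf D\Psi_j|^2\le n^{20}$.

**(H3)** For some $\nu\ge1$ and all $j,k$, we have $\|\alpha^0_{jk}-\mathbb E\alpha^0_{jk}\|_{\psi_1}\le\nu$ and $\|\beta^0_{jk}-\mathbb E\beta^0_{jk}\|_{\psi_1}\le\nu$.

The second condition in (H2) says that the mean halo of a scatterer is centered on that scatterer. We will see that $\nu$ is of order one in the speckle regime. The components $\Psi_j$ can be equal, translates of one another, independent, or anything in between.

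### 2.2 A four-scatterer resonance

We first show that the kurtosis has no global guarantee in this setting. As in [3], denote by $\langle\cdot\rangle$ the average over the camera, and for $g=v^Ts$ set
$$K(v)=\frac{\langle|g|^4\rangle-2\langle|g|^2\rangle^2-|\langle g^2\rangle|^2}{\langle|g|^2\rangle^2}.$$

**Proposition 2.1.** *Let $N=4$ and $\Psi_j\equiv1$. Suppose the $x_j$ are the vertices of a nondegenerate parallelogram, with $x_1+x_3=x_2+x_4$ and $x_j+x_k\ne0$ for all $j,k$. For large $n$, $K$ has a local minimum on the unit sphere at which $|v_j|=1/2+o(1)$ for every $j$.*

*Proof.* Expanding $g^2$ in plane waves shows that $K$ converges uniformly on the sphere to
$$K_\infty(v)=-\sum_j|v_j|^4+8\,\Re(v_1v_3\bar v_2\bar v_4).$$
Write $|v_j|^2=1/4+t_j$, with $\sum_jt_j=0$, and $\arg(v_1v_3\bar v_2\bar v_4)=\pi+\varphi$. Then $\sum_j|v_j|^4=1/4+|t|^2$ and $8\prod_j|v_j|=1/2-2|t|^2+O(|t|^3)$. Hence
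$$K_\infty=-\tfrac34+|t|^2+\tfrac14\varphi^2+O\big((|t|+|\varphi|)^3\big).$$
For small $\varepsilon>0$, $K_\infty$ is therefore strictly larger than $-3/4$ on the boundary of the compact set $\{|t|^2+\varphi^2\le\varepsilon^2\}$. For large $n$, the minimum of $K$ over this set is attained in its interior. ∎

In this example the quantity $M^{(s)}$ of [3] tends to zero for each of the four sources, since no vertex is the midpoint of two others. The trap is thus invisible to the local criterion, and moving the scatterers apart does not remove it.

### 2.3 The separation method

Set $p=\lceil20\log n\rceil$. Define complex numbers $\omega_1,\dots,\omega_p$ by
$$\prod_{l=1}^p\Big(1+\frac{t\,\omega_l}{p}\Big)=\sum_{r=0}^p\frac{t^r}{r!}, \tag{2}$$
and extend them $p$-periodically to $l\in\mathbb Z$. Let $\chi$ be the convolution of the indicator function of $[-1/2,1/2]$ with $6p$ copies of the uniform probability density on $[-1/(24p),1/(24p)]$. It is supported in $[-3/4,3/4]$. The weight of the cell $c=(c_1,c_2)$ is
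$$w_c=n^{-2}\,\omega_{c_1}\,\chi(c_1/n)\,\chi(c_2/n).$$
From the data, we form the two $N\times N$ matrices
$$B_0=4\sum_cw_c\int_{c+Q}\bar y\,y^T\,du,\qquad B_1=4\sum_cw_c\int_{c+Q}\bar y\,(\mathsf Dy)^T\,du,$$
and we solve
$$B_1f=\zeta B_0f. \tag{3}$$
The eigenvalues $\zeta$ estimate the positions, and the fields $f^Ty$ estimate the sources. No initial guess is involved.

### 2.4 Optimality result

Let $\Delta=\min_{j\ne k}|x_j-x_k|$. Our main result is the following.

**Theorem 2.2.** *There are absolute constants $C_0$ and $n_0$ with the following property. Assume (H1)–(H3), $n\ge n_0$, and*
$$\max_j|x_j|\le p^{-2},\qquad \Delta\ge\Delta_0:=\frac{C_0\,\nu\,p}{n}. \tag{4}$$
*Then, with probability at least $1-n^{-10}$, problem (3) has $N$ simple eigenvalues $\hat z_j$. They can be labeled, and their eigenvectors $f_j$ normalized, so that for every $j$*
$$|\hat z_j-z_j|\le\frac{\Delta_0}{\sqrt p},\qquad f_j^Ty=s_j+\sum_{k\ne j}v_{jk}s_k,\qquad\Big(\sum_{k\ne j}|v_{jk}|^2\Big)^{1/2}\le\frac{\Delta_0}{\Delta}. \tag{5}$$
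*On the same event, these conclusions persist if $B_0,B_1$ are replaced by $B_0+\bar AF_0A^T$ and $B_1+\bar AF_1A^T$, for arbitrary error matrices with $\|F_0\|,\|F_1\|\le\nu/n$.*

Condition (4) is the only restriction on the configuration. Lattices, circles and crosses are allowed, and $N$ can be as large as $c\,n^2/(\nu^2\log^6n)$.

The role of the weights can be explained informally. In the basis of the sources, (3) is a perturbation of $\mathrm{diag}(z_j)$ by a matrix $E$ with entries of size $\nu/n$. The second-order shift of $z_j$ is $\sum_{k\ne j}E_{jk}E_{kj}/(z_j-z_k)$. With positive weights its terms need not be centered, and they may add up to $(\nu/n)^2\sqrt N/\Delta$, which is much larger than $\Delta$. Relation (2) gives $\sum_l\omega_l^r=0$ for $2\le r\le p$. This removes the mean of that term and of its analogues up to order $p$, without any knowledge of the medium.

The next result shows that a logarithmic loss is unavoidable. Set
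$$\kappa_j=\sum_{k\ne j}\min\big(1,(n|x_j-x_k|)^{-2}\big).$$

**Theorem 2.3.** *Let $n\ge n_0$, and let the $x_j$ be distinct points with $|x_j|\le p^{-2}$. There is a Gaussian field $\Psi$ satisfying (H1)–(H3) with $\nu\le C$ for which the following holds. Let $A$ be a Haar unitary matrix independent of $\Psi$. Let $f$ be any unit vector computed from $y$, possibly using the positions and the law of $\Psi$. Then the unit vector $v=A^Tf$ of coefficients of $f^Ty$ satisfies*
$$\mathbb E|v_j|^2\le C/\kappa_j,\qquad j=1,\dots,N.$$

Take for instance the points of $\Delta\mathbb Z^2$ in $[0,p^{-2}/2]^2$, with $1/n\le\Delta\le p/n$. Summing over square shells gives $\kappa_j\ge c\log n/(n\Delta)^2$ for every $j$. If $\Delta=o(\sqrt{\log n}/n)$, no estimator of a prescribed source retains a nonvanishing share of it. For bounded $\nu$, the resolution in Theorem 2.2 is thus optimal up to a factor $\sqrt{\log n}$.

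## 3 Applications to imaging

### 3.1 Measurement setting

We use the holographic setting of [3], with linear scattering at wavenumber $k_0=2\pi/\lambda$. The scatterers lie in the sample plane, at points $\mathbf x_j$ with $|\mathbf x_j|\le a$. The scattering layer is at distance $L$ from this plane, the focal length is $z_s$, and the camera is the square $|\mathbf u|_\infty\le\mathrm{NA}\,z_s$. The diffraction limit is $\ell_{c,\rm out}=\lambda/2\mathrm{NA}$. The Green's functions are modeled as
$$\mathcal G(\mathbf u;\mathbf x_j)=e^{-ik_0\mathbf u\cdot\mathbf x_j/z_s}\,\Phi_j(L\mathbf u/z_s), \tag{6}$$
where $(\Phi_j)$ is jointly stationary, with range of dependence at most $\ell/2$.

The reflection matrix is $\mathcal R=G\rho H^T$. Here $G$ contains the Green's functions, $\rho$ the reflectivities and $H$ the incoming fields. We only assume that $\rho H^T$ has rank $N$. Thus $N$ unknown illuminations can suffice, the reflectivities may be equal, and $\rho$ need not be diagonal.

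### 3.2 Blind source separation

The range of $\mathcal R$ is the span of the Green's functions, so a basis of it has the form (1), with
$$u=\frac{L\mathbf u}{z_s\ell},\qquad x_j=\frac{k_0\ell}{L}\mathbf x_j,\qquad\Psi_j(u)=\Phi_j(\ell u),\qquad n=\Big\lfloor\frac{\mathrm{NA}\,L}{\ell}\Big\rfloor.$$
A distance $1/n$ in the variable $x$ corresponds to a physical distance between $\ell_{c,\rm out}/\pi$ and $2\ell_{c,\rm out}/\pi$. The first condition in (4) holds when
$$k_0\,a\,\ell\le L/p^2. \tag{7}$$
It remains to estimate $\nu$ in the two regimes.

#### 3.2.1 Separability in the speckle regime

Suppose that $(\Phi_j)$ is a jointly circular, centered Gaussian field with
$$\mathbb E\{\Phi_j(\mathbf r+\mathbf h)\overline{\Phi_j(\mathbf r)}\}=\Gamma(\mathbf h/l_c),\qquad l_c\le\ell/2.$$
The function $\Gamma$ is smooth, real, even, supported in the unit disc, and $\Gamma(0)=1$. The cross-covariances, which describe the memory effect, vanish at lags of length at least $\ell/2$ and are otherwise arbitrary.

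**Corollary 3.1.** *There are constants $C_\Gamma,n_\Gamma$, depending only on $\Gamma$, with the following property. Let $0<\varepsilon\le1$. Assume (7), $n\ge n_\Gamma$, $\ell/l_c\le n^9$, and*
$$\min_{j\ne k}|\mathbf x_j-\mathbf x_k|\ge C_\Gamma\,\varepsilon^{-1}\ell_{c,\rm out}\log n.$$
*With probability at least $1-n^{-10}$, problem (3) yields every position with error at most $C_\Gamma\,\ell_{c,\rm out}\sqrt{\log n}$. It also yields every Green's function, up to a scalar, with cross-talk at most $\varepsilon$ in the sense of (5).*

*Proof.* Hypothesis (H1) follows from the support of the covariances. Put $\tau=\ell/l_c$. Hypothesis (H2) follows from $\nabla\Gamma(0)=0$ and $\mathbb E|\mathsf D\Psi_j|^2=-\tau^2\nabla^2\Gamma(0)$, where $\nabla^2$ is the Laplacian.

By circularity and Isserlis' theorem, the covariance of the field $\overline{\Psi_j}\,\mathsf D\Psi_k$ at lag $h$ is
$$-\tau^2\,\Gamma(\tau h)\,(\nabla^2\Gamma)(\tau h).$$
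The cross-covariances do not appear. Since $h$ is two-dimensional, the $L^1$ norm of this function does not depend on $\tau$, and $\operatorname{Var}\beta^0_{jk}\le4\|\Gamma\,\nabla^2\Gamma\|_{L^1}$. Likewise, $\operatorname{Var}\alpha^0_{jk}\le1$.

A Gaussian chaos $\xi$ of degree at most two satisfies $\|\xi\|_{L^r}\le(r-1)\|\xi\|_{L^2}$ for $r\ge2$ [11, Chapter 5], and hence $\|\xi\|_{\psi_1}\le C\|\xi\|_{L^2}$. So (H3) holds with $\nu$ depending only on $\Gamma$, and Theorem 2.2 applies. ∎

In a conventional image, each scatterer produces a halo of width about $L/(k_0l_c)$. By (7), this is at least $2p^2a$, so the entire object lies deep inside one blur spot. There is no ballistic component, since $\mathbb E\Phi_j=0$.

For the shift memory effect $\Phi_j=\Phi(\cdot+\mathbf x_j)$, we can take $\ell=2l_c+4a$. When $l_c\le a$, condition (7) allows objects of size comparable to $\sqrt{\lambda L}/\log n$, which may be much larger than $l_c$.

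#### 3.2.2 Separability in the random geometrical optics regime

We now take the RGO model of [3], with a phase screen that covers the aperture:
$$\Phi_j(\mathbf r)=\exp\big(ik_0\sigma_0V((\mathbf x_j+\mathbf r)/\ell_0)\big).$$
The field $V$ is real, centered, stationary and $C^1$. It has range of dependence one, and $\|\,|\nabla V|\,\|_{\psi_2}\le K_V$. We set $\ell=2\ell_0+4a$.

**Corollary 3.2.** *Replace the condition $\ell/l_c\le n^9$ by $k_0\sigma_0\ell/\ell_0\le n^9$. Then Corollary 3.1 holds in the RGO regime, with $C_\Gamma$ replaced by $C_V(1+k_0\sigma_0)$ and $n_\Gamma$ by $n_V$. The constants $C_V,n_V$ depend only on $K_V$.*

*Proof.* Hypothesis (H1) follows from the choice of $\ell$. Hypothesis (H2) follows from $|\Psi_j|=1$, $\mathbb E\nabla V=0$ and the bound on $\nabla V$. Also, $|\alpha^0_{jk}|\le1$.

Let $m=\lceil\ell/\ell_0\rceil$, and divide $Q$ into $m^2$ equal squares. Then $\beta^0_{jk}=m^{-2}\sum_l\xi_l$, where $\xi_l$ is the average of the integrand over the square $l$, and $\|\xi_l\|_{\psi_2}\le K_Vk_0\sigma_0m$. The variable $\xi_l$ depends on $V$ only through two squares with side in $[1/4,1/2]$, one for each of $\mathbf x_j$ and $\mathbf x_k$.

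Join two indices when their pairs of squares are at distance less than one. This graph has bounded degree, so the $\xi_l$ split into a bounded number of families of independent variables. The centered sum of each family has $\psi_2$ norm at most $CK_Vk_0\sigma_0m^2$. Hence $\nu\le C(1+K_Vk_0\sigma_0)$, and Theorem 2.2 applies. ∎

The resolution deteriorates linearly in $k_0\sigma_0$, whereas the ballistic amplitude behind a Gaussian screen with unit variance decays like $e^{-k_0^2\sigma_0^2/2}$. Both the three-scatterer resonance of [3] and the parallelogram of Proposition 2.1 are allowed. The scatterers need not share isoplanatic patches.

### 3.3 Imaging procedure

The only information about the medium used by the procedure is an upper bound on its range of dependence on the camera.

1. Compute a basis $y_1,\dots,y_N$ of the range of $\mathcal R$, for instance by a singular value decomposition.
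2. Form $B_0$ and $B_1$, and solve (3).
3. Place a scatterer at $L\hat z_j/(k_0\ell)$ for each eigenvalue, and take $f_j^Ty$ as its Green's function.

The image is the spectrum of (3), drawn in the complex plane. The positions are absolute, and no deconvolution or merging of partial images is needed.

## 4 Conclusion

We have shown that Green's functions of a statistically homogeneous medium can be separated and located from their span, whatever their mutual correlations. In the speckle regime, the resolution is within a logarithm of the diffraction limit. This covers linear scattering with Gaussian fields and resonant configurations, which were both outside the reach of the analysis in [3].

Several questions remain. There is a factor $\sqrt{\log n}$ between Theorems 2.2 and 2.3, and we do not know whether the restriction (7) on the field of view is necessary. The models of Section 3 are assumed, with a finite range of dependence, and are not derived from the wave equation. Finally, the constants in the proof are far too large for experimental apertures, and we have not tested the method numerically.

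## Appendix A. Proof of Theorem 2.2

We first study the weights, and then prove a general bound on powers of random matrices. This bound is applied to (3), and a contour integral concludes the proof. Throughout, $n$ is larger than an absolute constant and $C_0\ge150$.

### A.1 Preliminaries

The discs of radius $\Delta/2$ centered at the $x_j$ are disjoint, and $\Delta\le2p^{-2}$. Comparing areas gives
$$N\le(4p^{-2}/\Delta)^2\le n^2/p^6. \tag{8}$$
In the same way, if the $l$-th nearest neighbor of $x_j$ is at distance $d$, then $l+1\le9d^2/\Delta^2$. Therefore
$$\sum_{k\ne j}|z_k-z_j|^{-2}\le\frac{9\log N}{\Delta^2}\le\frac p{\Delta^2}. \tag{9}$$

We also need the classical large sieve inequality
$$\sum_{|c|_\infty\le n}\Big|\sum_ka_ke^{-ic\cdot x_k}\Big|^2\le Cn^2\sum_k|a_k|^2. \tag{10}$$
To obtain it, bound the indicator of $\{|c|_\infty\le n\}$ by $\prod_{l=1}^22(1-|c_l|/2n)_+$. The Fourier series of this function is at most $Cn^2\prod_l(1+n|\tau_l|)^{-2}$ for $|\tau|\le\pi$. Since the $x_k$ are $1/n$-separated, Schur's test gives (10).

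For $\tau\in\mathbb R^2$, set $W_r(\tau)=\sum_cw_c^r\,e^{ic\cdot\tau}$.

**Lemma A.1.** *We have $|w_c|\le8/n^2$ and $\sum_c|w_c|\le8$. Moreover:*

*(i) $|W_r(\tau)|\le(8/n^2)^r\,n^{-5p}$ for $2\le r\le p$ and $|\tau|\le\pi/p$;*

*(ii) $|W_1(0)-1|\le e^{-6p}$, and $|W_1(\tau)|\le3e^{-6p}$ for $150p/n\le|\tau|\le\pi/p$.*

*Proof.* For $|t|\le p/8$, the right side of (2) differs from $e^t$ by at most
$$\frac{|t|^{p+1}e^{|t|}}{(p+1)!}\le(e/8)^{p+1}e^{p/8}<e^{-p/8}\le|e^t|.$$
It has therefore no zero in this disc, and $|\omega_l|\le8$. Taking logarithms in (2) near $t=0$ gives
$$\sum_{l=1}^p\omega_l=p,\qquad\sum_{l=1}^p\omega_l^r=0\quad(2\le r\le p).$$
Consequently $\omega_l^r=\sum_{m=0}^{p-1}a_{r,m}e^{2\pi iml/p}$, where $|a_{r,m}|\le8^r$, $a_{1,0}=1$, and $a_{r,0}=0$ for $2\le r\le p$.

Let $J_r(\vartheta)=\sum_{l\in\mathbb Z}\chi(l/n)^re^{il\vartheta}$. We have $0\le\chi\le1$. Almost every interval of length one contains exactly $n$ points of $\mathbb Z/n$, so $J_1(0)=n$ and $|J_r|\le n$. This proves the bounds on $w_c$.

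Differentiating one uniform factor at a time gives $\|\chi^{(l)}\|_\infty\le(24p)^l$ for $l\le6p$. By Leibniz' rule, $\|(\chi^r)^{(6p)}\|_\infty\le(24rp)^{6p}$. We sum by parts $6p$ times and use $|1-e^{i\vartheta}|\ge2|\vartheta|/\pi$, which gives
$$|J_r(\vartheta)|\le2n\Big(\frac{12\pi rp}{n|\vartheta|}\Big)^{6p},\qquad0<|\vartheta|\le\pi. \tag{11}$$
Now
$$W_r(\tau)=n^{-2r}\sum_{m=0}^{p-1}a_{r,m}\,J_r(\tau_1+2\pi m/p)\,J_r(\tau_2).$$
If $m\ne0$ and $|\tau|\le\pi/p$, the first argument is at distance at least $\pi/p$ from $2\pi\mathbb Z$. These terms contribute at most
$$(8/n^2)^r\cdot2pn^2(12p^3/n)^{6p}\le(8/n^2)^rn^{-5p}.$$
This proves (i) and the first part of (ii). For the second part, one coordinate of $\tau$ has modulus at least $106p/n>12\pi ep/n$. By (11), the term $m=0$ is then at most $2e^{-6p}$. ∎

### A.2 Powers of a random matrix

The next lemma is the core of the proof. It assumes nothing on $\mathbb E\,XX^*$, which is large in our application. The expansion we use is the classical one in Appell polynomials, see [1].

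**Lemma A.2.** *Let $X=\sum_cX_c$ be a finite sum of independent random $N\times N$ matrices such that*
$$\|X_c\|\le b,\qquad\Big\|\sum_c\mathbb E\,X_c^*X_c\Big\|\le\sigma^2.$$
*Assume that, for $1\le r\le p$ and all indices,*
$$|\mathbb E\{X_{j_1k_1}\cdots X_{j_rk_r}\}|\le(b/N^2)^r. \tag{12}$$
*Then, for every unit vector $v$ and all positive integers $q,m$ with $d:=qm\le p$,*
$$\big(\mathbb E\|X^qv\|^{2m}\big)^{1/2}\le\big(3\sigma\sqrt d+3bd\big)^d.$$

*Proof.* Let $\mathcal M=\mathbb C^{N\times N}$ and $[d]=\{1,\dots,d\}$. Define a linear map $\Lambda$ on $\mathcal M^{\otimes d}$ by
$$\Lambda(Y_1\otimes\cdots\otimes Y_d)=\widetilde Y_d\cdots\widetilde Y_1\,v^{\otimes m},$$
where $\widetilde Y_i$ acts as $Y_i$ on the factor number $\lceil i/q\rceil$ of $(\mathbb C^N)^{\otimes m}$. Then $\Lambda(X^{\otimes d})=(X^qv)^{\otimes m}$, and we must bound the $L^2$ norm of this vector.

*Step 1: expansion.* Consider families $g=(g(S))_{S\subset[d]}$ with $g(S)\in\mathcal M^{\otimes S}$, equipped with the product
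$$(g*g')(S)=\sum_{S'\subset S}g(S')\otimes g'(S\setminus S').$$
Each tensor factor is placed in its own slot, so this product is commutative and associative. Its unit $\mathbf 1$ equals $1$ at $\emptyset$ and $0$ elsewhere. The families $\mathcal E_Y(S)=Y^{\otimes S}$ satisfy $\mathcal E_{Y+Y'}=\mathcal E_Y*\mathcal E_{Y'}$.

Put $\mu_c=\mathbb E\,\mathcal E_{X_c}$ and $\mu=\mathbb E\,\mathcal E_X$. By independence, $\mu$ is the product of the $\mu_c$. Each $\mu_c$ has the inverse $\sum_{i\ge0}(-1)^i(\mu_c-\mathbf 1)^{*i}$, which is a finite sum. Define
$$h_c=\mathcal E_{X_c}*\mu_c^{-1}-\mathbf 1.$$
The $h_c$ are independent and centered, $h_c(\emptyset)=0$, and $\mathcal E_X=\mu*\prod_c(\mathbf 1+h_c)$. Evaluating at $[d]$, we obtain
$$\Lambda(X^{\otimes d})=\sum_{S\subset[d]}\ \sum_{\{P_1,\dots,P_l\}}\ \sum_{c_1,\dots,c_l\text{ distinct}}\Lambda\Big(\mu(S)\otimes\bigotimes_{t=1}^lh_{c_t}(P_t)\Big). \tag{13}$$
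The middle sum is over the partitions of $[d]\setminus S$, with blocks ordered by their smallest elements.

*Step 2: orthogonality.* Fix $S$ and the partition, and denote the summand by $Z_{\mathbf c}$, where $\mathbf c=(c_1,\dots,c_l)$. If some label occurs in $\mathbf c$ and not in $\mathbf c'$, then $Z_{\mathbf c}$ and $Z_{\mathbf c'}$ are orthogonal in $L^2$, because the corresponding $h_c$ is centered. Each set of labels has $l!$ orderings. Hence
$$\mathbb E\Big\|\sum_{\mathbf c}Z_{\mathbf c}\Big\|^2\le l!\sum_{\mathbf c}\mathbb E\|Z_{\mathbf c}\|^2. \tag{14}$$

*Step 3: reduction to products.* For $P\ne\emptyset$,
$$h_c(P)=\sum(-1)^i\,X_c^{\otimes S_0}\otimes\mu_c(S_1)\otimes\cdots\otimes\mu_c(S_i).$$
The sum is over the ordered decompositions $(S_0,\dots,S_i)$ of $P$ in which only $S_0$ may be empty. There are at most $2^{|P|}|P|!$ of them. We write the factors $\mu_c(S_1),\dots,\mu_c(S_i)$ as expectations over separate independent copies of $X_c$. We also expand $\mu(S)$ in tensor products of matrix units. By (12), the moduli of its $N^{2|S|}$ coefficients sum to at most $b^{|S|}$.

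Fix one choice in each of these expansions. We are left with $\Lambda(Y_1\otimes\cdots\otimes Y_d)$, where $Y_i$ is a matrix unit for $i\in S$, and is $X_{c_t}$ or one of its copies for $i\in P_t$. With $d'=d-|S|$, we claim that
$$\sum_{\mathbf c}\mathbb E\big\|\widetilde Y_d\cdots\widetilde Y_1v^{\otimes m}\big\|^2\le\sigma^{2l}\,b^{2(d'-l)}. \tag{15}$$
To see this, remove the factors in the order $i=d,\dots,1$.

- If $i\in S$, use $\|\widetilde Y_i\|=1$.
- If $i\in P_t$ is not the smallest element of $P_t$, use $\|\widetilde Y_i\|\le b$.
- If $i=\min P_t$, the label $c_t$ does not occur in $Y_1,\dots,Y_{i-1}$, so $Y_i$ is independent of these matrices. Condition on them and sum over $c_t$. This costs at most $\sigma^2$.

This proves (15). We now use Jensen's inequality for the expectations over the copies, Minkowski's inequality in $\ell^2(\mathbf c;L^2)$, and (14). The result is
$$\Big\|\sum_{\mathbf c}Z_{\mathbf c}\Big\|_{L^2}\le\sqrt{l!}\;b^{|S|}\,2^{d'}\Big(\prod_t|P_t|!\Big)\,\sigma^lb^{d'-l}.$$

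*Step 4: summation.* For $d'\ge1$, the sum of $\prod_t|P_t|!$ over the partitions of $d'$ elements into $l$ blocks is
$$\binom{d'-1}{l-1}\frac{d'!}{l!}\le\binom{d'}{l}d^{\,d'-l}.$$
Also $\sqrt{l!}\le d^{l/2}$. The $L^2$ norm of (13) is therefore at most
$$\sum_{S\subset[d]}b^{|S|}\big(2\sigma\sqrt d+2bd\big)^{d-|S|}=\big(b+2\sigma\sqrt d+2bd\big)^d,$$
which proves the lemma. ∎

### A.3 The eigenvalue problem in the basis of the sources

We have $B_1-\zeta B_0=\bar A\,T(\zeta)A^T$, where
$$T(\zeta)_{jk}=\sum_cw_c\,e^{ic\cdot(x_j-x_k)}\big(\beta^c_{jk}+(z_k-\zeta)\alpha^c_{jk}\big).$$
In the presence of errors, we add $F_1-\zeta F_0$ to $T(\zeta)$. A vector $f$ solves (3) exactly when $v=A^Tf$ lies in the kernel of $T(\zeta)$, and then $f^Ty=v^Ts$. By (H1), the pairs of matrices $(\alpha^c,\beta^c)$ are independent and identically distributed.

We begin with a truncation. Let $\xi$ be one of the variables $\alpha^c_{jk}-\mathbb E\alpha^c_{jk}$ or $\beta^c_{jk}-\mathbb E\beta^c_{jk}$. By (H3), $\mathbb E|\xi|^2\le2\nu^2$ and $\mathbb P(|\xi|>p\nu)\le2e^{-p}$. Set
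$$\tilde\xi=\xi\,\mathbb 1_{|\xi|\le p\nu}-\mathbb E\{\xi\,\mathbb 1_{|\xi|\le p\nu}\},$$
and denote the resulting variables by $\tilde\alpha^c_{jk}$ and $\tilde\beta^c_{jk}$. By the Cauchy–Schwarz inequality, $|\xi-\tilde\xi|\le2\nu e^{-p/2}$ whenever $|\xi|\le p\nu$. The latter holds for all $j,k$ and $|c|_\infty\le n$ on an event $\Omega_0$ of probability at least $1-Cn^{-14}$.

For $|\zeta|\le1/2$, define
$$\eta^c_{jk}=\tilde\beta^c_{jk}+(z_k-\zeta)\tilde\alpha^c_{jk},\qquad E(\zeta)_{jk}=\sum_cw_c\,e^{ic\cdot(x_j-x_k)}\eta^c_{jk}.$$
The matrices $\eta^c$ are independent, identically distributed and centered, with
$$|\eta^c_{jk}|\le4p\nu,\qquad\mathbb E|\eta^c_{jk}|^2\le8\nu^2.$$
Without errors, the mean of $T(\zeta)_{jk}$ is $W_1(x_j-x_k)\big(\mathbb E\beta^0_{jk}+(z_k-\zeta)\mathbb E\alpha^0_{jk}\big)$. By (H2), the second factor equals $z_j-\zeta$ when $j=k$, and its modulus is always at most $n^{10}+1$. Lemma A.1(ii) and (8) then show that, on $\Omega_0$ and for all $|\zeta|\le1/2$,
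$$T(\zeta)=\mathrm{diag}(z_k-\zeta)+E(\zeta)+F(\zeta),\qquad\|F(\zeta)\|\le3\nu/n. \tag{16}$$
The matrix $F$ is affine in $\zeta$. It collects the error in the mean, the truncation error, and $F_1-\zeta F_0$.

Now fix $\zeta$ distinct from the $z_k$, with $|\zeta|\le1/2$, and set
$$R=\mathrm{diag}\big((z_k-\zeta)^{-1}\big),\qquad X=RE=\sum_cX_c,$$
where $X_c$ is the contribution of the cell $c$. We verify the three hypotheses of Lemma A.2.

*The norm.* Bounding the operator norm by the Frobenius norm and using (8), we get
$$\|X_c\|\le b:=\frac{32\,p\nu\sqrt N\,\|R\|_2}{n^2}\le\frac{32\,\nu\|R\|_2}{np^2}.$$

*The variance.* Since $\eta^c$ has the law of $\eta^0$, we have for every $v$
$$\sum_c\mathbb E\|X_cv\|^2\le\frac{64}{n^4}\sum_j|R_{jj}|^2\;\mathbb E\sum_{|c|_\infty\le n}\Big|\sum_k\eta^0_{jk}v_ke^{-ic\cdot x_k}\Big|^2\le\frac{C\nu^2\|R\|_2^2}{n^2}\|v\|^2.$$
Here (10) is applied to each realization of $\eta^0$, which is why the correlations between the sources play no role. We may take $\sigma=C\nu\|R\|_2/n$.

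*The moments.* Let $2\le r\le p$. Cumulants are multilinear, and additive over independent summands. Therefore
$$\operatorname{cum}(X_{j_1k_1},\dots,X_{j_rk_r})=W_r(\tau)\,\operatorname{cum}(\eta^0_{j_1k_1},\dots,\eta^0_{j_rk_r})\prod_{i=1}^rR_{j_ij_i},$$
where $\tau=\sum_i(x_{j_i}-x_{k_i})$. By (4), $|\tau|\le2/p$. The formula expressing cumulants through moments bounds the cumulant on the right by $(2r)^r(4p\nu)^r$. By Lemma A.1(i), the left side has modulus at most
$$b^r(2p)^rn^{-5p}\le\big(b/(pN^2)\big)^r,$$
where we used $N^2\le n^4$ and $2p^2\le n$. Cumulants of order one vanish. A moment of order $r\le p$ is a sum of at most $p^r$ products of cumulants, and (12) follows.

Lemma A.2 now gives, for every $k$ and all $qm\le p$,
$$\mathbb E\|X(\zeta)^qe_k\|^{2m}\le\Big(\frac{C\nu\sqrt p\,\|R(\zeta)\|_2}{n}\Big)^{2qm}. \tag{17}$$

### A.4 Conclusion

Let $\delta\in\{\Delta_0,\Delta\}$ and $\varrho=\delta/\sqrt p$. Let $\mathcal C_j$ be the circle of radius $\varrho$ around $z_j$. On the annulus $\varrho/2\le|\zeta-z_j|\le3\varrho/2$, we have $|\zeta|\le1/2$ and $|z_k-\zeta|\ge|z_k-z_j|/2$. By (9), $\|R\|_2^2\le8p/\delta^2$ there.

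We can thus choose an absolute constant $C_1$ such that, with
$$\theta=\frac{C_1\nu p}{n\delta},$$
the right side of (17) is at most $\theta^{2qm}$ on the annulus, and $6\nu\|R\|_2/n\le\theta$. We fix $C_0=\max(150,30C_1)$, so that $30\theta\le\Delta_0/\delta\le1$.

For $1\le q\le p$, take $m=\lfloor p/q\rfloor$, so that $2qm\ge p$. The function $\zeta\mapsto\|X(\zeta)^qe_k\|^{2m}$ is subharmonic on the annulus. Its supremum on $\mathcal C_j$ is therefore at most 8 times its average over the annulus. Markov's inequality yields
$$\mathbb P\Big(\sup_{\mathcal C_j}\|X^qe_k\|>(e\theta)^q\Big)\le8e^{-p}.$$
We take a union bound over $j,k,q$ and the two values of $\delta$, and intersect with $\Omega_0$. This leaves an event of probability at least $1-n^{-10}$, on which we work from now on.

On $\mathcal C_j$, we have $\|X^p\|\le\sqrt N(e\theta)^p\le(6\theta)^p$. Hence $\|X^qe_k\|\le(6\theta)^q$ for *all* $q\ge0$ and all $k$. For $t\in[0,1]$, the Neumann series of $I+tX$ converges, and
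$$\|(I+tX)^{-1}e_k-e_k\|\le12\theta. \tag{18}$$
The matrix $T_t^0=\mathrm{diag}(z_k-\zeta)+tE$ has inverse $(I+tX)^{-1}R$. By (18), the Frobenius norm of this inverse is at most $2\|R\|_2$. With (16), this gives
$$\|(T_t^0)^{-1}F\|\le\theta.$$
So $T_t^0+tF$ is invertible on $\mathcal C_j$ for every $t\in[0,1]$. By the argument principle, $\det T$ has exactly one zero $\hat z_j$ inside $\mathcal C_j$, counted with multiplicity. The $N$ discs are disjoint and $\det T$ has degree at most $N$, so there are no other zeros. The choice $\delta=\Delta_0$ gives the first estimate in (5).

Finally, take $\delta=\Delta$ and define
$$v=-\frac1{2\pi i}\oint_{\mathcal C_j}T(\zeta)^{-1}e_j\,d\zeta.$$
The pole of $T^{-1}$ at $\hat z_j$ is simple, so $T(\hat z_j)v=0$. Moreover,
$$-T(\zeta)^{-1}e_j=\frac1{\zeta-z_j}\big(I+(T_1^0)^{-1}F\big)^{-1}(I+X)^{-1}e_j.$$
Thus $v$ is an average over $\mathcal C_j$ of vectors whose distance to $e_j$ is at most
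$$12\theta+\frac{2\theta}{1-\theta}\le15\theta\le\frac12.$$
After dividing $v$ by its $j$-th component, the remaining components have norm at most $30\theta\le\Delta_0/\Delta$. This completes the proof of (5). ∎

## Appendix B. Proof of Theorem 2.3

We construct the medium, and then apply a van Trees argument [10] to rotations of pairs of sources.

*The medium.* Let $\gamma$ be a radial Schwartz probability density on $\mathbb R^2$ whose Fourier transform is supported in the disc of radius $1/4$. Choose $c_0$ so that $c_0\int\xi_1^2\gamma(\xi)^2d\xi=1$, and set
$$S_j(\xi)=\gamma(\xi)\big(1+c_0\,\gamma(\xi)\,\xi\cdot x_j\big).$$
For large $n$, we have $\gamma/2\le S_j\le2\gamma$. Also $\int S_j=1$ and $\int\xi S_j=x_j$. Let the $s_j$ be independent circular Gaussian fields with
$$\mathbb E\{s_j(u+h)\overline{s_j(u)}\}=\int e^{-ih\cdot\xi}S_j(\xi)\,d\xi.$$
These covariances vanish for $|h|\ge1/2$. The fields $\Psi_j=e^{iu\cdot x_j}s_j$ therefore satisfy (H1) and (H2). They satisfy (H3) with $\nu\le C$, because $\Psi_j$ and $\mathsf D\Psi_j$ are Gaussian with bounded variances.

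*Reduction to finitely many variables.* On $[-n,n]^2$, $s_j$ has the law of the $(2n+1)$-periodic Gaussian field with the periodized covariance. We give the estimator the whole periodic field $As$, which can only help it. By Poisson summation, the Fourier coefficients $\hat s_j(\xi)$, for $\xi\in\frac{2\pi}{2n+1}\mathbb Z^2$, are independent. After a common normalization, their variances are $S_j(\xi)$. We discard the frequencies at which $\gamma$ vanishes.

Any unit vector $f$ measurable with respect to the data is an $L^2$ limit of unit vectors that depend on finitely many of the $A\hat s(\xi)$. It suffices to treat such an $f$, with bounds that do not depend on the finite set of frequencies.

*The estimate.* The pair $(A,\hat s)$ then has a density proportional to $e^{-\mathcal H}$ with respect to the product of the Haar and Lebesgue measures, where
$$\mathcal H=\sum_{k,\xi}|\hat s_k(\xi)|^2/S_k(\xi).$$
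Fix $k\ne j$, and let $O_t$ be the real rotation by the angle $t$ in the coordinates $(j,k)$. The map $(A,\hat s)\mapsto(AO_t^T,O_t\hat s)$ preserves the reference measure and the data, and hence $f$. It sends $v$ to $O_tv$. We make this change of variables in $\mathbb E\{\bar v_jv_k\}$ and differentiate at $t=0$, which gives
$$\mathbb E|v_j|^2-\mathbb E|v_k|^2=\mathbb E\{\bar v_jv_k\,\dot{\mathcal H}\},\qquad\dot{\mathcal H}=2\,\Re\sum_\xi\overline{\hat s_k}\,\hat s_j\Big(\frac1{S_k}-\frac1{S_j}\Big).$$
By independence,
$$\mathbb E\,\dot{\mathcal H}^2=2\sum_\xi\frac{(S_j-S_k)^2}{S_jS_k}\le C|x_j-x_k|^2\sum_\xi|\xi|^2\gamma(\xi)^2\le Cn^2|x_j-x_k|^2.$$
Write $\pi_k=\mathbb E|v_k|^2$. The Cauchy–Schwarz inequality yields
$$\min\big(1,(n|x_j-x_k|)^{-2}\big)\,(\pi_j-\pi_k)^2\le C\,\mathbb E\{|v_j|^2|v_k|^2\}.$$
We sum over $k\ne j$ and use $\|v\|=1$. This gives $\kappa_j\pi_j^2-2\pi_j\le C\pi_j$, and hence $\pi_j\le C/\kappa_j$. ∎
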